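# How far can a schedule reach? The sample complexity of non-adaptive stochastic gradient methods with smooth kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma and Belkin showed that gradient descent with a smooth kernel and a constant step size approximates only very smooth functions in polynomial time. They argued that second-order information is therefore needed, and introduced the EigenPro preconditioner. With exact gradients, however, well-chosen step sizes already remove the barrier.

We show that sampling restores it. We consider least squares with fresh samples and every method whose iterates are linear combinations of past stochastic gradients with non-adaptive coefficients. This allows any step sizes, momentum, batch sizes and averaging, tuned with full knowledge of the problem. Assuming label noise and a non-degeneracy condition on the eigenfunctions, we determine from the spectrum how many samples such methods need to reach a given eigenvalue in expected squared error. The answer is tight up to a constant power and factors polynomial in the maximal leverage, the logarithm of the condition number and the inverse non-degeneracy constant. Heavy-ball momentum with a weighted output attains it.

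For the Gaussian (heat) kernel on the circle, with uniform inputs and noisy labels, the targets learnable at a polynomial rate are exactly the real-analytic functions. A step function requires $\exp(\Theta(1/\varepsilon))$ samples for squared error $\varepsilon$, even without label noise. EigenPro, in exact arithmetic, requires $O(\varepsilon^{-3})$.

## 1 Introduction

The *computational reach* of an algorithm is the set of functions it can approximate within a given budget. Ma and Belkin [MB17] introduced this notion and showed that the reach of gradient descent is very small when the kernel is smooth. They concluded that a successful large-scale method has to combine stochastic gradients with approximate second-order information.

Their proof concerns a constant step size, and this restriction matters. One exact gradient step of size $1/\lambda_i$ removes the error along the $i$th eigenfunction, however small the eigenvalue $\lambda_i$ is. Classical first-order lower bounds do not prevent this, since they require about as many distinct eigenvalues as iterations. Large steps can help with stochastic gradients too [KMS+22]. So is preconditioning necessary, or would a sufficiently well-tuned SGD do as well?

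We answer this question for all methods with non-adaptive coefficients, which we call *linear methods*. The table gives the cost of reaching squared error $\varepsilon$ in the main example of [MB17], a step function on the circle learned with the heat kernel.

| Method | Cost |
|---|---|
| Exact gradients, constant step size [MB17] | $\exp(\Theta(\varepsilon^{-2}))$ iterations |
| Exact gradients, tuned step sizes | $O(\varepsilon^{-1})$ iterations |
| **Best linear stochastic method** | $\exp(\Theta(\varepsilon^{-1}))$ **samples** |
| EigenPro | $O(\varepsilon^{-3})$ samples |

Section 2 develops a theory for general kernels and distributions. The mean output of a linear method is a polynomial in the kernel operator applied to the target. With $T$ samples, the method cannot distinguish the input distribution from a slight perturbation of it, and such perturbations move the eigenvalues. The polynomial must therefore be bounded on small intervals near the eigenvalues, which forces its degree to be large. Conversely, a polynomial that is bounded on intervals around the eigenvalues can be implemented stably using momentum. Under label noise and a non-degeneracy condition, the two bounds match in the sense of Theorem 3.

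Section 3 evaluates these bounds for the heat kernel and for ill-conditioned linear regression. Section 4 shows that EigenPro escapes them.

## 2 Stochastic gradient methods for shallow learning

**Setting.** Let $(x,y)$ be a random example with $x\sim\mu$ and $\mathbb E y^2\le1$, and let $f^*(x)=\mathbb E[y\mid x]$. Let $k$ be a bounded measurable kernel with separable RKHS $\mathcal H$, and write $k_x=k(x,\cdot)$. The operator
$$Kf=\int f(x)\,k_x\,d\mu(x)$$
on $L^2(\mu)$ has positive eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ with orthonormal eigenfunctions $e_i$. We scale $k$ so that $\lambda_1=1$. Unmarked norms are those of $L^2(\mu)$. The *risk* of an estimator $F$ is $\mathbb E\|F-f^*\|^2$.

**Linear methods.** A linear method with $T$ samples draws independent examples $(x_t,y_t)$ and computes
$$f_t=\sum_{r<t}c_{t,r}\,g_r,\qquad g_t=(f_t(x_t)-y_t)\,k_{x_t},\qquad F=f_{T+1}.\tag{1}$$
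The real numbers $c_{t,r}$ are arbitrary. They may depend on $k$, $\mu$, $f^*$ and $T$, but not on the examples drawn.

This covers SGD with any schedule, including negative or exponentially large steps. It also covers heavy-ball and Nesterov momentum, scheduled restarts, averaging and unlimited gradient memory. Mini-batches are obtained by holding $f_t$ fixed for several steps.

**Parameters.** Fix a threshold $\lambda\in(0,1]$. Let $S_\lambda$ be the set of distinct eigenvalues in $[\lambda,1]$, and let
$$\mathcal A(\lambda)=\|f^*\|^2-\sum_{\lambda_i\ge\lambda}\langle f^*,e_i\rangle^2$$
be the error that remains once all of them are learned. Three more quantities will enter through their logarithms.

- $L=\lfloor\log_2(1/\lambda)\rfloor+1$ is the number of octaves above $\lambda$.
- $N\ge1$ bounds the leverage: $\sum_i\frac{\lambda_i}{\lambda_i+\lambda}e_i(x)^2\le N$ almost everywhere. In particular, at most $2N$ eigenvalues are at least $\lambda$.
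- $\gamma\in(0,1]$ measures non-degeneracy: every eigenvalue in $[\lambda,1/2]$ has a unit eigenfunction $e$ with $\int|e^2-1|\,d\mu\ge\gamma$.

The last condition is used only for lower bounds. It excludes eigenfunctions of constant absolute value.

**The complexity of a spectrum.** Let $S\subset[\lambda,1]$ be finite and let $W\ge4$. Think of $e^{-W}$ as the relative amount by which sampling blurs an eigenvalue. Put
$$\varphi(u)=\min\{W,\ 1+\log^+(1/|u|)\},\qquad S^l=S\cap(2^{-l},2^{1-l}],\quad 1\le l\le L.$$
For a nonempty octave $S^l$, define
$$V_l=\min_\pi\max_{\nu\in S^l}\sum_{\nu'\in S^l}\pi_{\nu'}\,\varphi\big(2^l(\nu-\nu')\big),\tag{2}$$
where $\pi$ ranges over probability vectors on $S^l$. By symmetry and the minimax theorem, replacing $\min_\pi\max_\nu$ by $\max_\pi\min_\nu$ gives the same value.

Set $q_l=1/V_l$, with $q_l=0$ for empty octaves. Every nonempty octave satisfies
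$$1/W\le q_l\le\min\{1,\ |S^l|/W\}.$$
Now define
$$Z(x)=\det\Big(I+x\big[\sqrt{q_lq_{l'}}\,\min(l,l')\big]_{l,l'\le L}\Big),\qquad \Delta_W(S)=\log Z(1).$$
Expanding in principal minors gives a sum over chains of octaves:
$$Z(x)=\sum_{r\ge0}x^r\sum_{0=l_0<l_1<\dots<l_r\le L}\ \prod_{i=1}^r q_{l_i}(l_i-l_{i-1}).\tag{3}$$
Thus $\Delta_W$ is nonincreasing in $W$. The matrix in the determinant is positive semidefinite, so $\log Z$ is concave. Writing $\Delta=\Delta_W(S)$, we get
$$Z(x)\ge e^{x\Delta}\quad(0\le x\le1),\qquad Z(x)\le e^{x\Delta}\quad(x\ge1).\tag{4}$$

### 2.1 A limit on the reach of every linear method

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that $\operatorname{Var}(y\mid x)\ge\sigma^2>0$ almost everywhere, and that*
$$W\ge4+\log\frac{TNL}{\gamma\sigma},\qquad \Delta_W(S_\lambda)\ge CW.$$
*Then every linear method with $T$ samples has risk at least $\frac12\mathcal A(\lambda e^{-CW})$.*

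The proof uses three lemmas. Define polynomials by $R_t(z)=1+z\sum_{r<t}c_{t,r}R_r(z)$, and put $R=R_{T+1}$. Then $R(0)=1$ and $\deg R\le T$.

Call a function $h$ *admissible* if $\int h\,d\mu=0$, $|h|\le2$ and $\|h\|\le1$. For such $h$, write $K_\theta f=K((1+\theta h)f)$. This is the kernel operator of the distribution $(1+\theta h)\mu$.

**Lemma 1.** *The mean output is $\mathbb EF=f^*-R(K)f^*$. Suppose the risk is at most $1$, $h$ is admissible and $|\theta|\le\min\{1/4,T^{-1/2}\}$. Then $\|R(K_\theta)f^*\|\le e$. If also $\operatorname{Var}(y\mid x)\ge\sigma^2>0$, then $\|R(K_\theta)\|_{\rm op}\le12\sqrt T/\sigma$.*

*Proof.* For $g\in L^2(\mu)$, define the possibly signed weight
$$\omega(x,y)=(1+\theta h(x))\left(1+\frac{g(x)(y-f^*(x))}{\operatorname{Var}(y\mid x)}\right).$$
When $g=0$ we omit the second factor, and no noise is needed. We have $\mathbb E\omega=1$, and for every fixed $f\in\mathcal H$,
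$$\mathbb E\big[\omega\cdot(f(x)-y)k_x\big]=K_\theta(f-f^*-g).$$
Let $\Omega=\prod_{t\le T}\omega(x_t,y_t)$. Since $f_r$ depends only on earlier examples,
$$\mathbb E[\Omega f_t]=\sum_{r<t}c_{t,r}K_\theta\big(\mathbb E[\Omega f_r]-f^*-g\big).$$
By induction, $\mathbb E[\Omega F]=(I-R(K_\theta))(f^*+g)$. The case $\theta=0$, $g=0$ is the first claim.

If $g=0$ or $\|g\|\le\sigma/(2\sqrt T)$, then $\mathbb E\omega^2\le1+2/T$, so $\mathbb E\Omega^2\le e^2$. By Cauchy–Schwarz,
$$\|(I-R(K_\theta))(f^*+g)-f^*\|=\|\mathbb E[\Omega(F-f^*)]\|\le e.$$
Taking $g=0$ gives the second claim. Subtracting that case from the general one gives $\|I-R(K_\theta)\|_{\rm op}\le4e\sqrt T/\sigma$. As $\sigma\le1$, the third claim follows. ∎

The next lemma shows that these perturbations sweep out intervals. It needs no spectral gap.

**Lemma 2.** *Let $0<\delta\le1/4$, and suppose that $\lambda_j\ge\lambda$ and $\int|e_j^2-1|\,d\mu\ge\gamma$. Let $h$ be $\operatorname{sign}(e_j^2-1)$ minus its mean. As $\theta$ ranges over $[-\delta,\delta]$, the eigenvalues of $K_\theta$ cover a subinterval of $[e^{-\delta}\lambda_j,e^\delta\lambda_j]$ of length at least $\gamma^2\delta\lambda_j/(6400N^3)$.*

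The last lemma concerns polynomials alone.

**Lemma 3.** *There is an absolute constant $C$ with the following property. Let $W\ge4$, $\delta=e^{-W}$ and $T,L\le e^W$, and let $S\subset[\lambda,1]$ be finite. Let $R$ have degree at most $T$, with $R(0)=1$. Suppose that for each $\nu\in S$ with $\nu\le1/2$, we have $|R|\le e^W$ on an interval $I_\nu\subset[e^{-\delta}\nu,e^\delta\nu]$ of length at least $e^{-4W}\nu$. If $\Delta_W(S)\ge CW$, then $|R|\ge3/4$ on $[0,\lambda e^{-CW}]$.*

Lemmas 2 and 3 are proved in Appendices A and B.

*Proof of Theorem 1.* Since $\mathcal A\le1$, we may assume that the risk is at most $1$. Take $\delta=e^{-W}$. By Lemma 1, $|R|\le e^W$ at every eigenvalue of $K_\theta$, for every admissible $h$ and $|\theta|\le\delta$. Lemma 2 then supplies the intervals required by Lemma 3, because $\gamma^2\delta/(6400N^3)\ge e^{-4W}$. Hence
$$\mathbb E\|F-f^*\|^2\ge\|R(K)f^*\|^2\ge\tfrac9{16}\mathcal A(\lambda e^{-CW}).\qquad∎$$

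**Remark 2.1 (Several epochs).** The argument also applies to sampling with replacement from $n$ fixed inputs. Let $\mu$ be their empirical distribution, and draw the labels once, with independent noise. Allow the coefficients to depend on the inputs but not on the noise.

Apply the reweighting with $g=0$ conditionally on the labels, and then average over them. If the risk is at most $1$, this gives $(\sigma^2/n)\|I-R(K_\theta)\|_{\rm HS}^2\le e^2$. So Theorem 1 holds with $nT$ in place of $T$ in the condition on $W$, even for schedules computed from the exact spectrum of the kernel matrix.

### 2.2 Attaining the limit with momentum

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$ and $W\ge4+\log(NL/\varepsilon)$. There is a mini-batch heavy-ball method*
$$f_{t+1}=f_t-\eta_t\hat g_t+\beta_t(f_t-f_{t-1}),$$
*whose output is a fixed affine combination of its iterates, that has risk at most $\mathcal A(\lambda)+\varepsilon$ and uses at most $\exp\big(C(W+\Delta_W(S_\lambda))\big)$ samples. Its coefficients do not depend on the target.*

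Here $\hat g_t$ is the gradient at $f_t$ on a fresh mini-batch. Put $\delta=e^{-W}$. Let $E$ be the union of $[0,2\lambda]$ and the intervals $[(1-\delta)\nu,(1+\delta)\nu]$ for $\nu\in S_\lambda$. Appendix C proves the following.

**Lemma 4.** *Under the assumptions of Theorem 2, there is a real polynomial $R$ of degree $D\le4NL\,e^{14\Delta_W(S_\lambda)}$ such that $R(0)=1$, $R=0$ on $S_\lambda$, $|R|\le1$ on $[0,2\lambda]$, and $|R|\le2$ on $E$.*

*Proof of Theorem 2.* **The method.** Let $\rho$ be the sum of the uniform probability measures on the intervals defining $E$. Its mass is at most $3N$. Its orthonormal polynomials satisfy
$$zp_t=a_{t+1}p_{t+1}+b_tp_t+a_tp_{t-1},\qquad p_{-1}=0.\tag{5}$$
Their zeros are positive, so $p_t(0)\ne0$. Start from $f_0=0$, use batches of size $B$, and take
$$\eta_t=-\frac{p_t(0)}{a_{t+1}p_{t+1}(0)},\qquad \beta_t=\frac{a_tp_{t-1}(0)}{a_{t+1}p_{t+1}(0)}.$$
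Expand the polynomial of Lemma 4 as $R=\sum_{t\le D}\alpha_tp_t$, and output $F=\sum_t\alpha_tp_t(0)f_t$. These weights sum to $R(0)=1$.

**Propagation of noise.** Write $\hat g_t=K(f_t-f^*)+\xi_t$ and $u_t=p_t(0)(f_t-f^*)$. Using (5) at $z=0$, the iteration becomes
$$a_{t+1}u_{t+1}=(K-b_t)u_t-a_tu_{t-1}+p_t(0)\xi_t.$$
Define
$$G_{t,r}(z)=\int\frac{p_t(z)-p_t(v)}{z-v}\,p_r(v)\,d\rho(v).$$
This polynomial vanishes for $t\le r$. Taking divided differences in (5) shows that
$$a_{t+1}G_{t+1,r}=(z-b_t)G_{t,r}-a_tG_{t-1,r}+\mathbf 1_{t=r}.$$
Consequently
$$u_t=-p_t(K)f^*+\sum_{r<t}p_r(0)\,G_{t,r}(K)\xi_r.\tag{6}$$

For $t\le D$, expanding in Legendre polynomials on each interval gives $|p_t|\le D+1\le2D$ on $E$. Let $z$ be in the spectrum of $K$. Associate with $z$ its own interval if $z\ge\lambda$, and $[0,2\lambda]$ otherwise.

If $v$ lies in this interval, Markov's inequality for polynomials bounds the divided difference. If $v\in E$ lies outside it, then $|z-v|\ge\delta\max(z,\lambda)$. In both cases the divided difference is at most $8D^3/(\delta(z+\lambda))$ in absolute value. Thus
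$$|G_{t,r}(z)|\le\frac{\Gamma}{z+\lambda},\qquad \Gamma=\frac{8D^3\sqrt{3N}}{\delta}.$$
Since $k_x=\sum_i\lambda_ie_i(x)e_i$ in $L^2(\mu)$, it follows that $\|G_{t,r}(K)k_x\|^2\le\Gamma^2N$ almost everywhere.

**The risk.** Let $v_t=\mathbb E\|u_t+p_t(K)f^*\|^2$. The $\xi_r$ are martingale differences, and $\mathbb E(f(x)-y)^2\le\|f-f^*\|^2+1$ for fixed $f$. So (6) gives
$$v_t\le\frac{\Gamma^2N}{B}\sum_{r<t}\big(\mathbb E\|u_r\|^2+p_r(0)^2\big)\le\frac{\Gamma^2N}{B}\sum_{r<t}(v_r+8D^2).$$
Take $\varepsilon'=\varepsilon/(24ND)$ and $B=\lceil9D^3\Gamma^2N/\varepsilon'\rceil$. By induction, $v_t\le\varepsilon'$ for all $t\le D$.

Finally, $F-f^*=\sum_t\alpha_tu_t$ and $\sum_t\alpha_t^2=\int R^2d\rho\le12N$. The variance of $F$ is therefore at most $12N(D+1)\varepsilon'\le\varepsilon$. Its squared bias is $\|R(K)f^*\|^2\le\mathcal A(\lambda)$. The number of samples is $DB$, which has the stated size. ∎

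### 2.3 The sample complexity of reaching an eigenvalue

Let $\lambda$ be an eigenvalue. Consider all targets with $\|f^*\|^2\le1/2$ in the span of $\{e_i:\lambda_i\ge\lambda\}$, observed with independent centered noise of variance $1/2$. Let $T^*(\lambda)$ be the least number of samples with which a linear method has risk at most $1/8$ on all of them. Put
$$W_0=4+\log\frac{8NL}{\gamma},\qquad W^*(\lambda)=\inf_{W\ge W_0}\big(W+\Delta_W(S_\lambda)\big).$$

**Theorem 3.** *There are absolute constants $c,C>0$ such that, whenever $N<\infty$ and $\gamma>0$,*
$$c\,W^*(\lambda)-W_0\ \le\ \log T^*(\lambda)\ \le\ C\,W^*(\lambda).$$

*Proof.* The upper bound is Theorem 2. For the lower bound, let $W=W_0+\log T^*(\lambda)$ and $\lambda'=2\lambda e^{CW}$, with $C$ from Theorem 1.

We claim that $\Delta_W(S_{\lambda'})<CW$, where $\Delta_W(S_{\lambda'})=0$ if $\lambda'>1$. Otherwise Theorem 1 would give risk at least $1/4$ on an eigenfunction of eigenvalue $\lambda$ and squared norm $1/2$.

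The sets $S_\lambda$ and $S_{\lambda'}$ differ only in the last $n=O(W)$ octaves. In (3), the part of a chain inside those octaves can be chosen in $2^n$ ways, and it has weight at most $L2^n$. Hence
$$\Delta_W(S_\lambda)\le\Delta_W(S_{\lambda'})+\log(L4^n)=O(W),$$
and so $W^*(\lambda)=O(W)$. ∎

**Remark 2.2.** For polynomially decaying spectra, $W^*$ and $W_0$ have the same order and the lower bound says little. The theorem is informative for the rapidly decaying spectra of smooth kernels.

## 3 The reach of SGD with the Gaussian kernel

**Evaluating the complexity.** Two estimates follow from (3). Let $Q=\sum_lq_l$. Chains of length $r$ contribute at most $(Q^r/r!)(L/r)^r\le(LQ)^r/(r!)^2$ to $Z(1)$. Therefore
$$\Delta_W(S)\le2\sqrt{LQ}\le2\sqrt{L|S|/W}.\tag{7}$$
Next, take blocks of octaves at distance at least $\ell$ from each other and from $0$. Chains that meet each block at most once give
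$$\Delta_W(S)\ge\sum_{\rm blocks}\log\Big(1+\ell\sum_{l\in\rm block}q_l\Big).\tag{8}$$

In the examples below we take $W_1\asymp(L|S_\lambda|)^{1/3}$, which is much larger than $W_0$. We also take $\ell=\lceil C'L/W_1\rceil$ for a large constant $C'$. We then check that, at $W=W_1$,
$$\text{every block of $\ell$ consecutive octaves in $[L/2,L-1]$ has }\sum q_l\gtrsim1/\ell.\tag{9}$$
By (7) and (8), this implies $\Delta_{W_1}\asymp W_1$. Since $\Delta_W$ is nonincreasing in $W$, it follows that $W^*\asymp W_1$.

**Periodic functions.** Let $\mu$ be uniform on the torus $(\mathbb R/2\pi\mathbb Z)^d$. Let $k$ be the heat kernel, or periodized Gaussian,
$$k(x,z)=\sum_{\xi\in\mathbb Z^d}e^{-s|\xi|^2}e^{i\xi\cdot(x-z)}.$$
Write $\operatorname{tail}(n)=\sum_{|\xi|>n}|\hat f^*(\xi)|^2$. Constants may now depend on $s$, $d$ and $\sigma$.

**Corollary 1.** *Suppose $\operatorname{Var}(y\mid x)\ge\sigma^2>0$. Let $W_1=n$ if $d=1$, and $W_1=n^{4/3}$ if $d\ge3$. For all large $n$:*

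1. *Every linear method with at most $e^{cW_1}$ samples has risk at least $\frac12\operatorname{tail}(2n)$.*
2. *Some linear method with at most $e^{CW_1}$ samples has risk at most $\operatorname{tail}(n)+e^{-W_1}$.*

*In particular, on the circle, linear methods can reach risk $\varepsilon$ with $\operatorname{poly}(1/\varepsilon)$ samples if and only if $f^*$ agrees almost everywhere with a real-analytic function.*

*Proof.* Take $\lambda=e^{-sn^2}$. Then $L\asymp n^2$ and $N=O(n^d)$. The eigenfunctions $\sqrt2\sin(\xi\cdot x)$ give $\gamma=2/\pi$.

For $d=1$, we have $|S_\lambda|=n+1$ and $\ell\asymp n$. Consecutive eigenvalues are $O(n)$ octaves apart, so every block contains one. It contributes $q_l\ge1/n$, which proves (9).

For $d\ge3$, every positive integer congruent to $1$ modulo $4$ is a sum of three squares. Hence $|S_\lambda|\asymp n^2$, and a constant fraction of the octaves in each block is nonempty. Here $\ell\asymp n^{2/3}$, so $\sum q_l\gtrsim\ell/W_1\asymp1/\ell$.

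For the first claim, apply Theorem 1 with $W=2cW_1$ and $c$ small. Frequencies above $2n$ have eigenvalues below the resulting threshold. For the second, apply Theorem 2 with $W=2W_1$ and $\varepsilon=e^{-W_1}$.

On the circle, these claims show that a polynomial rate is equivalent to exponential decay of $\operatorname{tail}(n)$. That decay is equivalent to analyticity. ∎

**Remark 3.1.** A constant step size reaches frequencies of order $\sqrt{\log T}$. The best linear method reaches order $\log T$ on the circle and $(\log T)^{3/4}$ for $d\ge3$. Tuning thus gives a superpolynomial saving, although the cost remains exponential in the frequency.

For a step function, the randomness of the inputs alone creates the barrier.

**Corollary 2.** *On the circle, let $y=f^*(x)=\operatorname{sign}(\sin x)$, without noise. As $\varepsilon\to0$, the least number of samples with which a linear method has risk at most $\varepsilon$ is $\exp(\Theta(1/\varepsilon))$.*

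*Proof.* We have $\operatorname{tail}(n)\asymp1/n$. The second claim of Corollary 1 did not use noise, so it gives the upper bound.

For the lower bound, suppose $T\le e^{cn}$ and the risk is at most $1$. Put $W=2cn$ and $\delta=e^{-W}$. Let $S$ consist of the numbers $\nu=e^{-sj^2}$ with $j$ odd and $n/2\le j\le n$. By (8), $\Delta_W(S)\ge\Delta_n(S)\gtrsim n$.

Fix such a $j$ and take the eigenfunction $\sqrt2\sin jx$. The function $h$ of Lemma 2 is even, so both $K$ and multiplication by $h$ preserve odd functions. We work on that subspace. The proof of Lemma 2 applies there unchanged, and $\nu$ is a simple eigenvalue.

Choose a small constant $c_0=c_0(s)$. On the contour $|z-\nu|=c_0\nu$, we have $\|(z-K)^{-1}\|_{\rm op}=O(1/\nu)$ and $\|(z-K)^{-1}K\|_{\rm op}=O(1)$. Writing $M_h$ for multiplication by $h$,
$$(z-K_\theta)^{-1}=\big(I-\theta(z-K)^{-1}KM_h\big)^{-1}(z-K)^{-1}.$$
The associated spectral projection therefore satisfies $\|P_\theta-P_0\|_{\rm op}=O(|\theta|)$. For $|\theta|\le\delta$ it has rank one, and we call its eigenvalue $\nu(\theta)$.

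Since $\|P_0f^*\|\asymp1/n$, also $\|P_\theta f^*\|\asymp1/n$. Lemma 1 gives
$$|R(\nu(\theta))|\,\|P_\theta f^*\|=\|P_\theta R(K_\theta)f^*\|=O(1).$$
Hence $|R|=O(n)\le e^W$ on the interval supplied by Lemma 2. For $c$ small, Lemma 3 applies and shows that the risk is at least $\frac12\operatorname{tail}(2n)$. ∎

**Linear regression.** The same theory gives the dependence on the condition number in low dimension.

**Corollary 3.** *Let $u$ be uniform on the unit sphere of $\mathbb R^d$. Use the linear kernel with features $x_i=\sqrt{d\lambda_i}\,u_i$, where $\lambda_i=\kappa^{-(i-1)/(d-1)}$. If $\kappa$ is large and $\sqrt{\log\kappa}\le d\le\log^2\kappa$, then*
$$T^*(1/\kappa)=\exp\Big(\Theta\big((d\log\kappa)^{1/3}\big)\Big).$$

*Proof.* Here $e_i=\sqrt d\,u_i$, so we can take $N=d$ and $\gamma\gtrsim1$. Let $W_1=(dL)^{1/3}$. Since $W_1\lesssim d$, each block in (9) contains $\asymp\ell d/L$ eigenvalues.

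If $d\le4L$, each octave contains $O(1)$ eigenvalues, and each nonempty one has $q_l\ge1/W_1$. If $d>4L$, each full octave contains $m\asymp d/L\lesssim W_1$ points with rescaled spacing $\asymp1/m$. A uniform $\pi$ in (2) then gives $V_l\le W_1/m+O(1)\lesssim W_1/m$.

In both cases a block has $\sum q_l\gtrsim\ell d/(LW_1)\gtrsim1/\ell$. Apply Theorem 3. ∎

Thus a single, fully known problem in dimension about $\log^2\kappa$ forces every linear method to use $\kappa^{\Omega(1)}$ samples. Exact gradient descent with tuned steps solves it in $d$ iterations.

## 4 EigenPro: going beyond linear methods

Let $\Sigma=\mathbb E[k_x\otimes k_x]$, acting on $\mathcal H$. Let $\hat\Sigma$ be its empirical version on a subsample of size $M$, with eigenpairs $(\hat\lambda_i,\hat e_i)$. The EigenPro preconditioner of [MB17], with flattening level $\lambda$, is
$$P=I-\sum_{\hat\lambda_i>\lambda}\Big(1-\frac{\lambda}{\hat\lambda_i}\Big)\hat e_i\otimes\hat e_i.$$
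Starting from zero, run
$$f_{t+1}=f_t-\eta\,(f_t(x_t)-y_t)\,Pk_{x_t}$$
on $T$ fresh examples, and output the average iterate. To control the risk on atypical subsamples, output zero instead if $\operatorname{ess\,sup}_x\langle k_x,Pk_x\rangle_{\mathcal H}>4\lambda N$.

The following bound uses standard arguments. We include it to complete the separation.

**Proposition 1.** *Let $0<\varepsilon\le1/2$, $M\ge4N^2/\varepsilon$, $T\ge8N/\varepsilon^2$ and $\eta=\varepsilon/(4\lambda N)$. In exact arithmetic, this method has risk at most $\mathcal A(\lambda)+7\varepsilon$.*

*Proof.* The operator $(\Sigma+\lambda)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}$ has expected squared Hilbert–Schmidt norm at most $N^2/M$. So $\hat\Sigma+\lambda\succeq(\Sigma+\lambda)/2$ with probability at least $1-\varepsilon$. We always have
$$(\hat\Sigma+\lambda)/2\preceq\lambda P^{-1}\preceq\hat\Sigma+\lambda.$$
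The method therefore defaults to zero with probability at most $\varepsilon$.

Condition on a subsample for which it does not default. Let $g$ be the projection of $f^*$ on the eigenfunctions with $\lambda_i\ge\lambda$, and put $d_t=\langle f_t-g,P^{-1}(f_t-g)\rangle_{\mathcal H}$. Expand one step and use $2\langle f-f^*,f-g\rangle\ge\|f-f^*\|^2-\mathcal A(\lambda)$. This gives
$$\mathbb Ed_{t+1}\le\mathbb Ed_t-\eta(1-\varepsilon)\,\mathbb E\|f_t-f^*\|^2+\eta(\mathcal A(\lambda)+\varepsilon).$$
The expectation of $d_0$ over the subsample is at most $\lambda^{-1}\|g\|^2+\|g\|_{\mathcal H}^2\le2/\lambda$. Summing over $t$ and using convexity bounds the total risk by
$$\frac{\mathcal A(\lambda)+2\varepsilon}{1-\varepsilon}+\varepsilon\le\mathcal A(\lambda)+7\varepsilon.\qquad∎$$

On the torus $N=O(n^d)$, so EigenPro learns every Sobolev function of positive order at a polynomial rate. For the step function it needs $O(\varepsilon^{-3})$ samples.

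**Remark 4.1.** A linear method may know every eigenvalue exactly, whereas EigenPro needs the regularized covariance only up to a constant factor. Its advantage comes from using estimated eigenvectors to rescale each stochastic gradient.

## 5 Linear methods and related work

**Smooth kernels.** Computational reach, the step function example and EigenPro are due to [MB17]. Belkin [Bel18] develops the approximation-theoretic limits of smooth radial kernels. Wang and Gu [WG26] bound the time that gradient descent with a constant step size takes to learn a frequency. Subsampled preconditioners are analyzed in [RCR17, APRB24], with sharper concentration bounds than we need. The one-step inequality in Proposition 1 follows [CLW96].

**Stochastic acceleration.** Jain et al. [JKK+18] accelerate SGD for least squares, with a cost polynomial in the condition number. Limitations of particular momentum schemes appear in [KNJK18, LB20]. Yarotsky and Velikanov [YV24] study stationary methods with finite memory under power-law spectra. Theorem 1 places no stationarity, memory or step size restriction on the coefficients.

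**Oblivious lower bounds.** Arjevani and Shamir [AS16] also use polynomial approximation to bound methods with non-adaptive coefficients. Their methods must succeed on a family of problems. Ours may be tuned to one problem, and Lemma 1 shows that sampling forces them to work on nearby problems as well. That lemma is a form of the Hammersley–Chapman–Robbins argument [CR51].

**Large steps and blurred spectra.** The closest algorithmic work is by Kelner et al. [KMS+22]. They interleave large and small steps for objectives with several scales and give a stochastic version. They also prove a potential-theoretic lower bound for exact gradients when the spectrum may fill given intervals. Lemma 4 uses their principle that roots at large eigenvalues must compensate for roots at small ones.

Greenbaum [Gre89] showed that rounding errors make conjugate gradients behave as if eigenvalues were spread over small intervals. Musco, Musco and Sidford [MMS18] constructed a spectrum of polylogarithmic size whose blurred version requires degree $\kappa^{\Omega(1)}$. This is the polynomial phenomenon behind the endpoint of Corollary 3. Deriving momentum coefficients from orthogonal polynomials is classical; see [PS20].

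To our knowledge, the reduction between stochastic methods and blurred spectra in both directions, the formula for arbitrary spectra, and the resulting sharp rates are new.

## 6 Conclusion and perspective

For linear methods, the smoothness barrier of [MB17] survives every choice of step sizes, momentum and averaging. In the original example, their best sample complexity is exponential, while that of EigenPro is polynomial.

The lower bounds concern expected squared error and coefficients that do not depend on the examples drawn. They do not cover line searches, Adam, or methods that use full gradients of a stored data set. Some restriction is unavoidable, since fully adaptive coefficients in (1) can implement kernel ridge regression. It remains open how much adaptivity is needed to cross the barrier, and whether the same lower bounds hold for success with constant probability.

## Appendix A. Moving the eigenvalues

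*Proof of Lemma 2.* The function $h$ is admissible, and $\int e_j^2h\,d\mu\ge\gamma$. Let $M_h$ denote multiplication by $h$. The nonzero eigenvalues of $K_\theta$ are those of the positive operator $K^{1/2}(I+\theta M_h)K^{1/2}$. Write them as $\lambda_1(\theta)\ge\lambda_2(\theta)\ge\dots$. They are continuous in $\theta$, and $|\lambda_a(\theta)-\lambda_a|\le2|\theta|\lambda_a$.

Put
$$\tau_i(\theta)=\sum_{a>i}\lambda_a(\theta),\qquad t_i=\sum_{a>i}\lambda_a\int e_a^2h\,d\mu.$$
Ky Fan's maximum principle gives, for every $i$,
$$\tau_i(\theta)\le\tau_i(0)+\theta t_i.\tag{10}$$

**A reverse inequality at a nearby gap.** Let $\beta=\delta/(4N)$. Let $m$ be the largest index below $j$ with $\lambda_m\ge(1+\beta)\lambda_{m+1}$, or $m=0$ if there is none. Since $j\le2N$,
$$\lambda_{m+1}\le e^{\delta/2}\lambda_j,\qquad \tau_m(0)\le N(\lambda_{m+1}+\lambda)\le3N\lambda_j.$$
Let $P$ project on $e_1,\dots,e_m$, and let $Q=I-P$. Bounding the cross terms by the arithmetic–geometric mean inequality gives
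$$I+\theta M_h\succeq\Big(1-2|\theta|-\frac\beta4\Big)P+Q\Big(I+\theta M_h-\frac{16\theta^2}\beta I\Big)Q.$$
Multiply on both sides by $K^{1/2}$, and suppose $|\theta|\le\beta/16$. The first block on the right has eigenvalues at least $(1-3\beta/8)\lambda_m$. The second is positive semidefinite with norm at most $(1+\beta/8)\lambda_{m+1}$, which is smaller. The top $m$ eigenvalues of the right side thus come from the first block. By monotonicity of eigenvalues,
$$\tau_m(\theta)\ge\tau_m(0)+\theta t_m-48N\lambda_j\theta^2/\beta.\tag{11}$$
For $m=0$, this also holds by linearity of the trace.

**Some eigenvalue moves.** Set $\theta_0=\gamma\beta/(200N)$. Let $\eta$ be the largest value of $|\lambda_a(\pm\theta_0)-\lambda_a|$ over $m<a\le j$. For $i\in\{j-1,j\}$ and $\theta=\pm\theta_0$, inequalities (10) and (11) give
$$\theta t_i\ge\theta t_m-48N\lambda_j\theta_0^2/\beta-2N\eta.$$
Using both signs, we get $|t_i-t_m|\le\gamma\lambda_j/4+2N\eta/\theta_0$. But $t_{j-1}-t_j\ge\gamma\lambda_j$. Therefore
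$$\eta\ge\frac{\gamma\theta_0\lambda_j}{8N}=\frac{\gamma^2\delta\lambda_j}{6400N^3}.$$
The eigenvalue attaining $\eta$ starts in $[\lambda_j,e^{\delta/2}\lambda_j]$. For $|\theta|\le\theta_0$ it stays in $[e^{-\delta}\lambda_j,e^\delta\lambda_j]$, and by continuity it covers an interval of length $\eta$. ∎

## Appendix B. Lower bound on the degree

*Proof of Lemma 3.* Write $R(z)=\prod_\zeta(1-z/\zeta)$, with at most $T$ complex roots. The *depth* of a root is $\tau=-\log_2|\zeta|$. We show that no root is much deeper than $L$.

**One inequality per octave.** For a nonempty octave $l\ge2$, let $\pi$ attain the minimum in (2). Let $\rho_l$ be the mixture, with weights $\pi_\nu$, of the uniform distributions on the intervals $I_\nu$. We claim that, for an absolute constant $C_1\ge1$,
$$5\int\log|1-z/\zeta|\,d\rho_l(z)\ge(\tau-l)_+-C_1V_l\,2^{-|\tau-l|}.\tag{12}$$
On the support of $\rho_l$ we have $2^{-l-1}\le z\le2^{2-l}$. There are three cases.

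- If $\tau\ge l+3$, then $|1-z/\zeta|\ge2^{\tau-l-2}\ge e^{(\tau-l)/5}$.
- If $\tau\le l-3$, then $|z/\zeta|\le4\cdot2^{\tau-l}\le1/2$. The logarithm is at least $-8\cdot2^{\tau-l}$.
- If $|\tau-l|<3$, put $v=2^l\operatorname{Re}\zeta$. Then $|1-z/\zeta|\ge|2^lz-v|/8$.

In the third case, the average of $-\log|2^lz-v|$ over $I_\nu$ is at most an absolute constant times $\varphi(2^l\nu-v)$. Indeed, if $|2^l\nu-v|\ge10\delta$, then $|2^lz-v|\ge|2^l\nu-v|/2$ throughout $I_\nu$. Otherwise $\varphi(2^l\nu-v)\ge W/2$, while the average is at most $1+\log(2e^{4W})$.

Now let $2^l\nu_0$ be the point of $2^lS^l$ nearest to $v$. Then $|2^l(\nu-\nu_0)|\le2|2^l\nu-v|$ for every $\nu\in S^l$, so
$$\sum_\nu\pi_\nu\,\varphi(2^l\nu-v)\le V_l+\log2.$$
Since $V_l\ge1$, this proves (12).

Summing (12) over the roots and using $|R|\le e^W$ on the support of $\rho_l$, we obtain
$$\sum_\zeta\Big[(\tau_\zeta-l)_+-C_1V_l\,2^{-|\tau_\zeta-l|}\Big]\le5W.\tag{13}$$

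**Combining the octaves.** Let $x=1/(24C_1)$. Define weights recursively by $b_1=0$ and, for $2\le l\le L$,
$$b_l=xq_l\Phi(l),\qquad\text{where}\quad\Phi(\tau)=1+\sum_{l'}b_{l'}(\tau-l')_+.$$
The ratio $\Phi'/\Phi$ never exceeds $1/2$. Between consecutive integers it decreases from a value $y\le1/2$ to $y/(1+y)\le1/3$. At an integer it increases by at most $x\le1/6$.

It follows that $\Phi(l)\le e^{|\tau-l|/2}\Phi(\tau)$. Summing over nonempty octaves,
$$\sum_lb_lC_1V_l\,2^{-|\tau-l|}\le C_1x\,\Phi(\tau)\sum_l\Big(\frac{\sqrt e}2\Big)^{|\tau-l|}\le\frac{\Phi(\tau)}2.$$
Multiply (13) by $b_l$ and sum over $l$. With $B=\sum_lb_l$, this gives
$$\sum_\zeta\Phi(\tau_\zeta)\le2T+10WB.$$

Unrolling the recursion expresses $B$ as the sum (3) over nonempty chains avoiding octave $1$, with the first gap $l_1\le L$ omitted. Removing octave $1$ from a chain does not decrease its weight in (3). So (4) gives
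$$B\ge\frac{Z(x)/2-1}{L}\ge\frac{e^{x\Delta_W(S)}/2-1}{L}.$$
If $\Delta_W(S)\ge3W/x$, then $B\ge e^W\ge T$.

**Conclusion.** Since $\Phi(\tau)\ge B(\tau-L)$, every root has depth at most $L+10W+2$. Thus $|\zeta|\ge\lambda e^{-7W}/8$. For $0\le z\le\lambda e^{-9W}$,
$$|R(z)|\ge1-8Te^{-2W}\ge3/4.$$
The lemma holds with $C=3/x$. ∎

## Appendix C. Constructing the polynomial

*Proof of Lemma 4.* Let $S=S_\lambda$. We place roots in the nonempty octaves, working from $l=L$ up to $l=1$. Let $m_l$ be the number of roots placed in octave $l$, and put
$$n_l=2q_l\sum_{l'>l}(l'-l)\,m_{l'}.$$
Let $\pi$ attain the max–min form of (2). Place $\lfloor n_l\pi_\nu\rfloor+1$ roots at each $\nu\in S^l$, and $\lceil6n_l\rceil$ further roots at $2^{1-l}$. Set $R(z)=\prod_\zeta(1-z/\zeta)$.

Then $R(0)=1$ and $R$ vanishes on $S$. All roots are at least $\lambda$, so $|R|\le1$ on $[0,2\lambda]$.

**The bound near an eigenvalue.** Let $\nu\in S^l$ and $|z-\nu|\le\delta\nu$. Roots in octaves $l'<l$ give factors of absolute value at most $1$. A root in an octave $l'>l$ gives at most $e^{2(l'-l)}$, so those roots together give at most $e^{n_lV_l}$.

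For a root $\nu'\in S^l$,
$$|1-z/\nu'|\le2^l|\nu-\nu'|+2\delta\le\min\big\{1+2\delta,\ 5e^{-\varphi(2^l(\nu-\nu'))}\big\}.$$
By the choice of $\pi$, the roots placed on $S^l$ together give at most $(1+2\delta)^{2N}5^{n_l}e^{-n_lV_l}$. The further roots at $2^{1-l}$ give at most $(3/4)^{6n_l}\le5^{-n_l}$. Multiplying these bounds,
$$|R(z)|\le(1+2\delta)^{2N}\le2.$$

**The degree.** The construction gives
$$m_l\le2|S^l|+14q_l\sum_{l'>l}(l'-l)\,m_{l'}.$$
Unroll this recursion, bound the last gap in each chain by $L$, and compare with (3). By (4),
$$D=\sum_lm_l\le2|S|\,L\,Z(14)\le4NL\,e^{14\Delta_W(S_\lambda)}.\qquad∎$$
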